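# Large-Gain Performance-Barrier Self-Triggered Control Generically Locks onto the Critical Sampling Period for a Class of Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run dwell-times of the performance-barrier self-triggered control (P-STC) designed by Rathnayake, Diagne, Cortés and Krstic for reaction-diffusion PDEs. Let $T^*$ be the smallest period at which periodic sampling of the backstepping law stops decaying faster than the barrier. For every plant covered by that design, every $\bar T<T^*$, and every sufficiently large barrier gain $c$, all but the first $O(c)$ dwell-times are at least $\bar T$, uniformly in the initial state. We then consider unstable plants satisfying a modal sign condition, which holds when the reaction coefficient is constant and at most $\pi^2$ times the diffusivity. For these plants and large $c$, the dwell-times converge geometrically to exactly $T^*$ from an open dense set of initial states. From all other nonzero states they are eventually longer. For the same plants and any $c>0$, the dwell-times of the two event-triggered variants cannot converge to a smaller value, although we do not prove that they converge. In the original example, $T^*\approx10.34$ s. This is about a thousand times the guaranteed dwell-time, and within 0.2% of the level at which the reported event-triggered averages saturate.

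## 1 Introduction

### 1.1 State of the art

Performance-barrier triggering, due to Ong and Cortés [2], asks only that a Lyapunov function stay under a prescribed decaying curve. Rathnayake, Diagne, Cortés and Krstic [1] combined it with backstepping for reaction-diffusion PDEs. Building on [3], they obtained a continuous-time event-triggered design (P-CETC), a periodically checked design (P-PETC), and a self-triggered design (P-STC). Hyperbolic versions appear in [4,5]. In these works, as in the wider literature on sampled infinite-dimensional systems [6,7,8], the guarantees on timing are sufficient sampling bounds or minimal dwell-times.

Such guarantees can be far from what is observed. In the example of [1], the minimal dwell-time is 0.01 s. As the barrier gain $c$ grows, the average dwell-times of the P-CETC and P-PETC saturate near 10.33 s, a number that [1] does not explain. The P-STC average never exceeds 0.43 s, and falls to 0.05 s at $c=100$.

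More is known for ODEs. Lower bounds tied to the periods certified by a given Lyapunov function are found in [2,9]. Limits of dwell-times have been analyzed for planar systems [10,11] and for triggers with finitely many possible dwell-times [12,13]. These limit results use scale-invariant rules, under which the dwell-time depends on the direction of the state. The P-STC has memory, and responds mainly to the amplitude of the state relative to the barrier. We know of no earlier result that identifies the limit of the dwell-times of a triggered PDE loop.

### 1.2 Contributions

We ask where the dwell-times of the P-STC go as time tends to infinity. There are three results.

1. For all plants of [1] and large $c$, the dwell-times are eventually almost as long as the critical period $T^*$, or longer (Theorem 1).
2. Under a modal sign condition (Assumption 2) and for large $c$, they converge to $T^*$ from an open dense set of initial states (Theorem 2). In this case $T^*$ solves one scalar equation, and it is the largest period at which periodic sampling achieves the barrier rate.
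3. Under the same condition and for every $c>0$, no solution of any of the three designs has dwell-times converging to less than $T^*$. For one value of $c$, the P-CETC has a solution whose dwell-times all equal $T^*$ (Theorem 3).

The mechanism is that the P-STC waits for a time proportional to the logarithm of the ratio between barrier and state. It therefore integrates the difference between the achieved and prescribed decay rates. The conservative constants in its formula affect the transient and the final amplitude, but not the limiting period.

Self-tuning to a stability boundary is familiar from [15], and adaptation of a sampling period to some stabilizing value from [14]. We also use the slow-variation argument of [16] and invariant cones [19]. The inner product in Lemma 2 adapts the symmetric realization of relaxation systems [17] to an unstable loop; see [18] for related storage functions under zero-order hold.

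### 1.3 Organization

Section 2 recalls the designs and defines $T^*$. Section 3 contains the results and their proofs. Section 4 treats the example of [1], and Section 5 concludes.

### 1.4 Notation

The inner product and norm of the real space $L^2=L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Adjoints and gradients refer to this inner product. The spectral radius is denoted by $\operatorname{spr}$. Unless $c$ is declared fixed, the constants $C$ and those in $O(\cdot)$ are independent of $c$, of the event index, and of the initial data. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.

## 2 Backstepping Control and Its Triggered Implementations

### 2.1 Plant and control law

Consider

$$u_t=\varepsilon u_{xx}+\lambda(x)u,\qquad \theta_1u_x(0,t)+\theta_2u(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{1}$$

where $\varepsilon>0$, $\lambda\in C^2[0,1]$ is positive, and $(\theta_1,\theta_2)$ is $(1,0)$ or $(0,1)$. The following assumption of [1] is in force throughout.

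**Assumption 1.** $q>\lambda_{\max}/(2\varepsilon)+\theta_1/2$, where $\lambda_{\max}=\max\lambda$.

Put
$$\mathcal D=\{f\in C^2[0,1]:\theta_1f'(0)+\theta_2f(0)=0\},\qquad \mathcal Af=\varepsilon f''+\lambda f,\qquad \mathcal Bf=f'(1)+qf(1).$$
The backstepping transformation $(\mathcal Kf)(x)=f(x)-\int_0^xK(x,y)f(y)\,dy$ is boundedly invertible. Its kernel is the $C^3$ solution of
$$\varepsilon(K_{xx}-K_{yy})=\lambda(y)K,\qquad \theta_1K_y(x,0)+\theta_2K(x,0)=0,\qquad K(x,x)=-\frac1{2\varepsilon}\int_0^x\lambda .$$
Let $\wp=q+K(1,1)>\theta_1/2$ and $k=\wp K(1,\cdot)+K_x(1,\cdot)$. The kernel equations imply that $k\in\mathcal D$ and that $\mathcal K,\mathcal K^*$ preserve $\mathcal D$. For $f\in\mathcal D$, the function $w=\mathcal Kf$ has the same Cauchy data as $f$ at $0$, and

$$\varepsilon w''=\mathcal K\mathcal Af,\qquad w'(1)+\wp w(1)=\mathcal Bf-\langle k,f\rangle .\tag{2}$$

Let $\nu_1(p)<\nu_2(p)<\cdots$ be the eigenvalues of $-d^2/dx^2$ on $\{f\in\mathcal D:f'(1)+pf(1)=0\}$. Since $\wp>\theta_1/2$, we have $\nu_1(\wp)>1/4$.

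Given event times $0=t_0<t_1<\cdots$, the input on $[t_j,t_{j+1})$ is $U_j=\langle k,u[t_j]\rangle$. The holding error is $d(t)=U_j-\langle k,u[t]\rangle$, and the dwell-times are $T_j=t_{j+1}-t_j$.

### 2.2 The performance-barrier triggers

Let $E(f)=\frac B2\|\mathcal Kf\|^2$, $m(0)>0$, and $V_0=E(u[0])+m(0)$. The dynamic variable and the performance residual are given by

$$\dot m=-\eta m-\rho d^2+\beta_1\|u[t]\|^2+\beta_2u^2(1,t)+cW,\qquad W=e^{-\eta t}V_0-E(u[t])-m.\tag{3}$$

The P-CETC fires when $d^2$ exceeds $\gamma m+cW/\rho$. The P-PETC fires at the first multiple of a period $h\le\tau$ at which $d^2$ exceeds another fixed positive combination of $m$ and $W$. The P-STC sets $T_j=\max\{\tau,\check\tau(t_j)\}$, where

$$\check\tau(t)=\frac1\Lambda\ln\Big(a_0+a_1\frac{m+cW/(\gamma\rho)}{\|u[t]\|^2}\Big),\qquad \Lambda=2\lambda_{\max}+\eta+c,\tag{4}$$

$$a_0=\frac{\gamma\rho}{\gamma\rho+2\lambda_{\max}+\eta},\qquad a_1=\frac{\gamma(1-a_0)}{2\|k\|^2(2+\varepsilon^2\|k\|^2/\lambda_{\max}^2)} .$$

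The parameters are chosen as in [1, Section 3.2.1], with the restriction on $\eta$ that [1] imposes for the P-STC. All are positive and independent of $c$. We need only the following facts about them.

- $\rho=\varepsilon\kappa B/2$, where $(B,\kappa)$ may be chosen anywhere in a certain open set.
- $0<\eta\le\varepsilon/2-\beta_0/B$, where $\beta_0>0$ does not depend on $B,\kappa,\eta$.
- With $\sigma\in(0,1)$ and $a=1+3\varepsilon^2k^2(1)+\eta$,

$$\tau=\frac1a\ln\Big(1+\frac{\sigma a}{(1-\sigma)(a+\gamma\rho)}\Big).\tag{5}$$

**Proposition 1** ([1, Theorems 1–3]). *For each of the three triggers and every $c>0$, the closed loop has a unique global solution, with $u[t]\in\mathcal D$ for $t>0$. It satisfies $m>0$ and $W\ge0$. The dwell-times are at least $\tau$, or at least $h$ for the P-PETC.*

The inequalities $m>0$ and $W\ge0$ also hold under periodic sampling with any period at most $\tau$. Indeed, [1, Proposition 2] shows that $d^2\le\gamma m+cW/\rho$ for $\tau$ time units after each update.

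### 2.3 The critical period

Let $\mu_1>\mu_2>\cdots$ and $\phi_n$ be the eigenvalues and orthonormal eigenfunctions of the operator $A$ given by $\mathcal A$ with the boundary conditions (1) and $U=0$. Write $\hat f_n=\langle f,\phi_n\rangle$ and $b_n=\varepsilon\phi_n(1)$. Sturm–Liouville theory gives $\mu_n\sim-\varepsilon\pi^2n^2$ and $|b_n|\asymp1$. Green's formula reads

$$\mu_n\hat f_n=\widehat{(\mathcal Af)}_n-b_n\mathcal Bf,\qquad f\in\mathcal D.\tag{6}$$

Holding the input $\langle k,v\rangle$ for a time $T$ takes the state $v$ to

$$S(T)v=\sum_n\big(e^{\mu_nT}\hat v_n+\Phi_n(T)b_n\langle k,v\rangle\big)\phi_n,\qquad \Phi_n(T)=\int_0^Te^{\mu_nt}dt .\tag{7}$$

For $T>0$, the operator $S(T)$ is compact and is $C^1$ in $T$ in operator norm. Moreover,
$$\|S(T)\|\le Ce^{CT},\qquad |(S(T)v)(1)|\le CT^{-1/4}e^{CT}\|v\|.$$
It is injective, because the sequence $\Phi_nb_ne^{-\mu_nT}$ is unbounded.

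The barrier prescribes the decay rate $r=\eta/2<\varepsilon/4$ for $\|u[t]\|$. Define

$$M(T)=e^{rT}S(T),\qquad T^*=\inf\{T>0:\operatorname{spr}M(T)\ge1\}.\tag{8}$$

The *critical period* $T^*$ depends only on the plant and on $\eta$.

It satisfies $T^*>\tau$. To see this, lower $\kappa$ slightly and then raise $B$ and $\eta$ by much less. This gives admissible parameters with $\eta'>\eta$ and, by (5), $\tau'>\tau$. Hence $\operatorname{spr}S(T)\le e^{-\eta'T/2}<e^{-rT}$ for $T\le\tau'$.

## 3 Asymptotic Dwell-Times

### 3.1 Preliminaries

Assume $u[0]\ne0$, and measure the state against the barrier:
$$v_j=e^{rt_j}u[t_j]/\sqrt{V_0},\qquad z_j=1-e^{\eta t_j}m(t_j)/V_0 .$$
Then $v_j\neq0$ and $e^{\eta t_j}W(t_j)/V_0=z_j-E(v_j)$. Proposition 1 gives $E(v_j)\le z_j<1$, so $\|v_j\|\le C$. Also $z_0=E(v_0)$. For fixed $m(0)$, the map $u[0]\mapsto v_0$ is a homeomorphism from $L^2\setminus\{0\}$ onto $\Omega=\{v:0<E(v)<1\}$.

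Integrating (3) gives

$$v_{j+1}=M(T_j)v_j,\qquad z_{j+1}=G(T_j,v_j,z_j),\qquad G(T,v,z)=e^{-cT}z+Q_T(v).\tag{9}$$

Here, with $u[t]=S(t)v$ and $d=\langle k,v-u[t]\rangle$,

$$Q_T(v)=\int_0^Te^{\eta t-c(T-t)}\big[cE(u[t])+\rho d^2-\beta_1\|u[t]\|^2-\beta_2u^2(1,t)\big]dt.\tag{10}$$

For $T\ge\tau/2$ and $c\ge1$, the quadratic forms $Q_T$ and $\partial_TQ_T$ have norm at most $Cc^2e^{CT}$. The rule (4) becomes

$$\Lambda\check\tau(t_j)=Y(v_j,z_j)-2\ln\|v_j\|,\qquad e^{Y(v,z)}=a_0\|v\|^2+a_1\Big(1-z+\frac{c\,(z-E(v))}{\gamma\rho}\Big).\tag{11}$$

For $c\ge\gamma\rho$, the last bracket lies between $1-E(v_j)$ and $c/(\gamma\rho)$ along solutions. Therefore

$$C^{-1}\le e^{Y(v_j,z_j)}\le Cc.\tag{12}$$

### 3.2 P-STC for general plants

**Theorem 1 (Eventual dwell-time under P-STC).** *Let Assumption 1 hold and let $\bar T<T^*$. There are $c_0,C_0>0$ such that, for all $c\ge c_0$, $u[0]\neq0$ and $m(0)>0$, the P-STC satisfies $T_j\ge\bar T$ for every $j\ge C_0c$.*

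**Proof.** Choose $T'$ with $\max\{\tau,\bar T\}<T'<T^*$, and put $s_j=-(2/\Lambda)\ln\|v_j\|$. Then $s_0\ge-C/c$. By (11), (12) and the bound on $S$,

$$T_j=\max\{\tau,s_j\}+O\Big(\frac{\ln c}c\Big),\qquad s_{j+1}\ge s_j-\frac Cc\big(1+\max\{s_j,0\}\big).\tag{13}$$

For large $c$, the last expression is increasing in $s_j$.

Each $T\in[\tau,T']$ has a neighborhood on which some fixed power of $M$ has norm less than $1/4$. Take a finite subcover and a common multiple $L$ of the exponents. By uniform continuity there is $\delta>0$ with the following property: a product of $L$ factors $M(\cdot)$, all with arguments within $\delta$ of one point of $[\tau,T']$, has norm at most $e^{-1}$.

We claim that, for large $c$, if $s_j\le T'$ then $s_{j+i}\ge s_j+2/\Lambda$ for some $i\in\{1,\dots,L\}$. Suppose not. Then (13) gives $|s_{j+i}-s_j|\le C/c$ for $i\le L$. Thus $T_j,\dots,T_{j+L-1}$ are within $\delta$ of $\max\{\tau,s_j\}$. It follows that $\|v_{j+L}\|\le e^{-1}\|v_j\|$, a contradiction.

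Starting at $j=0$, form a subsequence by advancing $i$ indices as in the claim when $s_j\le T'$, and one index otherwise. Along it, $s_j$ exceeds $T'$ within $O(c)$ events. By (13), it stays above $T'-C/c$ from then on. The gaps in the subsequence are at most $L$, so the same bound holds at all later indices with a larger $C$. The first relation in (13) completes the proof. $\square$

### 3.3 Spectral structure of the sampled loop

Put $g_n=-b_n\hat k_n$.

**Assumption 2.** $\mu_1>0$, $\mathcal Bk\ne0$, and $g_n>0$ for all $n\ge1$.

The condition $\mathcal Bk\neq0$ is implicit in [1], where $\beta_2$ is a multiple of $(\mathcal Bk)^2$.

Let $f_s$ solve $\mathcal Af_s=sf_s$ with $f_s(0)=\theta_1$ and $f_s'(0)=\theta_2$, and let $w_s=\mathcal Kf_s$. By (2) and (6), $\varepsilon w_s''=sw_s$ and

$$F(s):=1+\sum_n\frac{g_n}{s-\mu_n}=\frac{w_s'(1)+\wp w_s(1)}{\mathcal Bf_s}.\tag{14}$$

Every zero of $F$ is thus of the form $-\varepsilon\nu_n(\wp)$, and so lies below $-r$.

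**Lemma 1.** *If $\lambda$ is constant, $\mu_1>0$, and $\lambda\le(1+\theta_2)\pi^2\varepsilon$, then Assumption 2 holds.*

**Proof.** Here $\mu_n=\lambda-\varepsilon\nu_n(q)$ and $q-\wp=\lambda/(2\varepsilon)$. The derivative $\nu_n'(p)$ is the squared value at $1$ of the normalized eigenfunction:
$$\nu_n'(p)=\frac{2\nu_n}{\nu_n+p^2+p}.$$
For $p>0$, it lies in $(0,2)$ and increases with $n$. Hence
$$\nu_n(q)-\nu_n(\wp)<\lambda/\varepsilon,\qquad \nu_{n+1}(q)-\nu_n(\wp)>\nu_{n+1}(0)-\nu_n(0)\ge(1+\theta_2)\pi^2 .$$
These inequalities give $\mu_{n+1}<-\varepsilon\nu_n(\wp)<\mu_n$. The numerator and denominator in (14) are positive for large $s$ and have simple, interlacing zeros. At $\mu_n$, the numerator and the derivative of the denominator therefore both have sign $(-1)^{n-1}$. So the residue $g_n$ is positive.

Finally, $K=-(\lambda/\varepsilon)(\theta_1x+\theta_2y)I_1(\xi)/\xi$ with $\xi^2=\lambda(x^2-y^2)/\varepsilon$ [20]. Expanding at $(1,1)$ gives
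$$\mathcal Bk=(K_{xy}+\wp K_y+qK_x+q\wp K)(1,1)=-\int_\wp^q(p^2+p)\,dp\neq0.\qquad\square$$

Assumption 2 is in force for the rest of Section 3. The function $F$ then decreases from $+\infty$ to $-\infty$ on $(\mu_2,\mu_1)$, and its zero there lies below $-r$. Consequently

$$\mu_2<-r,\qquad F(0)<F(-r)<0.\tag{15}$$

**Lemma 2.** *There is an equivalent Hilbert norm $|\cdot|$ on $L^2$ in which all the operators $M(T)$, $T>0$, are self-adjoint. Moreover:*

*(a) The nonzero spectrum of $M(T)$ consists of simple eigenvalues $-\zeta_0(T)<0$ and $\zeta_1(T)>\zeta_2(T)>\cdots>0$. We have $\zeta_2<1$ for all $T$, and $\zeta_1>1$ for large $T$. The number $1$ is not an eigenvalue of $S(T)$.*

*(b) The ratio $\zeta_1/\zeta_0$ is nonincreasing and $(\ln\zeta_0)'\ge r$. For $T\ge\tau$, we have $\zeta_0\asymp e^{(\mu_1+r)T}$ and $|M'(T)|\le C\zeta_0(T)$.*

*(c) $N(T)=M(T)/\zeta_0(T)$ extends norm-continuously to $T=\infty$, with $N(\infty)$ of rank one. Its $|\cdot|$-unit eigenvector $\psi(T)$ for the eigenvalue $-1$ can be chosen continuous on $[\tau,\infty]$ and Lipschitz on $[\tau,\infty)$. It satisfies $|\langle k,\psi(T)\rangle|\ge C^{-1}$ there.*

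**Proof.** Let $p_n=g_n/b_n^2$, so that $\hat k_n=-p_nb_n$ and $\hat k_n^2=p_ng_n$. By (6), $\mu_np_n\to\mathcal Bk$. Hence $|\mu_n|p_n\asymp1$. Define

$$(v,v')=\langle k,v\rangle\langle k,v'\rangle-\sum_n\mu_np_n\hat v_n\hat v_n',\qquad |v|^2=(v,v).\tag{16}$$

Put $\Sigma=\sum_{n\ge2}g_n/|\mu_n|$ and $P=\langle k,v\rangle^2+\sum_{n\ge2}|\mu_n|p_n\hat v_n^2$. The Cauchy–Schwarz inequality, applied to $\hat k_1\hat v_1=\langle k,v\rangle-\sum_{n\ge2}\hat k_n\hat v_n$, gives
$$\mu_1p_1\hat v_1^2\le\frac{\mu_1(1+\Sigma)}{g_1}\,P .$$
The factor on the right is less than $1$, since $F(0)=1+\Sigma-g_1/\mu_1<0$. Thus $|v|^2\asymp P\asymp\|v\|^2$.

With $\ell_n(v)=\mu_n\hat v_n+b_n\langle k,v\rangle$, formulas (7) and (16) give
$$(S(T)v,v')=(v,v')-\sum_np_n\Phi_n(T)\ell_n(v)\ell_n(v').$$
So $S(T)$ is self-adjoint and nonincreasing in $T$.

(a) The equation $S(T)v=yv$ reads $(y-e^{\mu_nT})\hat v_n=\Phi_nb_n\langle k,v\rangle$. Since no $\hat k_n$ vanishes, every eigenvector has $\langle k,v\rangle\ne0$. The eigenvalues are therefore simple, and they are the nonzero roots of

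$$\Delta_T(y)=1+\sum_n\frac{g_n\Phi_n(T)}{y-e^{\mu_nT}} .\tag{17}$$

This function decreases from $1$ to $-\infty$ on $(-\infty,0)$, and from $+\infty$ to $-\infty$ on each interval $(e^{\mu_{n+1}T},e^{\mu_nT})$. It is positive above $e^{\mu_1T}$. This gives the list of eigenvalues, and $\zeta_2<e^{(\mu_2+r)T}<1$.

At $y=e^{-rT}$, as $T\to\infty$, the term $n=1$ stays bounded, the term $n=2$ tends to $+\infty$, and the others are positive. So $\zeta_1>1$ for large $T$. Also $\Delta_T(1)=F(0)\neq0$.

(b), (c) The extreme eigenvalues $-e^{-rT}\zeta_0$ and $e^{-rT}\zeta_1$ of $S(T)$ are nonincreasing, and they are $C^1$ because they are simple. This proves the first sentence of (b).

By (7), $e^{-\mu_1T}S(T)$ converges in norm to $v\mapsto\mu_1^{-1}\ell_1(v)\phi_1$. The nonzero eigenvalue of this operator is $1-g_1/\mu_1<0$, with eigenvector $\phi_1$. This gives the size of $\zeta_0$ and the extension of $N$. The lower bound on $|\langle k,\psi\rangle|$ follows by compactness of $[\tau,\infty]$.

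Finally, $S'(T)v=\sum_ne^{\mu_nT}\ell_n(v)\phi_n$ gives $|M'|\le C\zeta_0$. Hence $(\ln\zeta_0)'\le C$ and $|N'|\le C$. The eigenvalue $-1$ is at distance at least $1$ from the rest of the spectrum of $N$, so $\psi$ is Lipschitz. $\square$

The next lemma shows that the barrier rate is lost first through the negative eigenvalue.

**Lemma 3.** *If $\zeta_0(T)\le1$, then $\zeta_1(T)<1$. Consequently, $T^*$ is the unique positive solution of $\zeta_0(T)=1$, that is, of*

$$\sum_{n\ge1}\frac{g_n}{\mu_n}\,\frac{e^{\mu_nT}-1}{e^{\mu_nT}+e^{-rT}}=1.\tag{18}$$

*Moreover, $\operatorname{spr}M(T)\le1$ if and only if $T\le T^*$, and $T^\dagger:=\min\{T:\zeta_1(T)=1\}$ belongs to $(T^*,\infty)$.*

**Proof.** Let $\alpha=rT$, $y=e^{-\alpha}$, and
$$\chi(x)=\frac{x-\alpha}{e^x-e^\alpha}=\int_0^\infty\frac{dt}{(t+e^x)(t+e^\alpha)},\qquad \chi_0=\chi(0)\in(0,1).$$
We show that

$$\chi_0\Delta_T(y)+(1-\chi_0)\Delta_T(-y)\le F(-r).\tag{19}$$

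Compare the coefficients of $g_n$. With $x=(\mu_n+r)T\ne0$, we have $\Phi_n=Ty/\chi(x)$, and the required inequality is
$$\frac1{e^x-1}-\frac{\chi(x)}x\ \ge\ \frac{2(1-\chi_0)}{e^{2x}-1}.$$
The left side equals $\int_0^\infty\varphi(t)\pi(t)\,dt$, where
$$\varphi(t)=\frac{t+1}{x(t+e^x)},\qquad \pi(t)=\frac{e^\alpha-1}{(t+1)^2(t+e^\alpha)},\qquad\int_0^\infty\pi=1-\chi_0 .$$
Both $\varphi$ and $(t+1)^3\pi$ are increasing, for either sign of $x$. Chebyshev's integral inequality for the probability density $2(t+1)^{-3}$ gives
$$\frac1{1-\chi_0}\int_0^\infty\varphi\pi\ \ge\ \frac{2(e^x-1-x)}{x(e^x-1)^2}=\frac2{e^{2x}-1}+\frac{2}{x(e^x-1)}\Big(1-\frac x{\sinh x}\Big).$$
The last term is positive, which proves (19).

If $\zeta_0\le1$, then $\Delta_T(-y)\ge0$. By (15) and (19), $\Delta_T(y)<0$. Since $y\in(e^{\mu_2T},e^{\mu_1T})$, this means that $\zeta_1<1$. The other statements follow from Lemma 2, as $\zeta_0$ is strictly increasing and unbounded. $\square$

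### 3.4 Locking of the P-STC

Two more lemmas are needed for Theorem 2. The first provides invariant cones.

**Lemma 4.** *Let $N(T)$ be a norm-continuous family of self-adjoint operators on a Hilbert space, indexed by a compact metric space. Let $\vartheta(T)>0$ be continuous, with $\pm\vartheta(T)$ outside the spectrum of $N(T)$. Put*
$$\mathcal C(T)=\{v:|N(T)v|\ge\vartheta(T)|v|\}.$$
*There is $\delta>0$ such that $v\in\mathcal C(T)$, $\operatorname{dist}(T,T')\le\delta$ and $|v'-N(T)v|\le\delta|v|$ together imply $v'\in\mathcal C(T')$.*

**Proof.** For $v\in\mathcal C(T)$,
$$|N^2v|^2-\vartheta^2|Nv|^2=|(N^2-\vartheta^2)v|^2+\vartheta^2\big(|Nv|^2-\vartheta^2|v|^2\big)\ge C^{-1}|v|^2$$
uniformly in $T$. This margin survives small changes of $T$ and of $Nv$. $\square$

The second lemma shows that the feedback through the event times does not suppress any direction of perturbation. Its proof rests on the $\sqrt t$ singularity of $u(1,t)$ that follows a jump of the input.

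**Lemma 5.** *Fix $c>\gamma\rho$ and $J\ge1$. Under the P-STC, there is a dense set of points of $\Omega$ near which the map $v_0\mapsto(v_J,z_J)$ is $C^1$, and at which its derivative has dense range in $L^2\times\mathbb R$.*

**Proof.** *Step 1. If $v\in\mathcal D$ and $\mathcal Bv\ne\langle k,v\rangle$, then $\nabla Q_T(v)\notin\mathcal D$.*

Constants in this step may depend on $v$ and $T$. Let $u[t]=S(t)v$ and $\varpi(t)=e^{\eta t-c(T-t)}$. By (6) and (7), both $\hat k_n$ and $\hat u_n(t)$ are $O(n^{-2})$, uniformly on $[0,T]$. Thus $u[t]$ is bounded in $H^1$, and $(\mathcal K^*\mathcal K-I)u[t]\in\mathcal D$ is bounded in $H^2$. By (6), the coefficients of $\mathcal K^*\mathcal Ku[t]$ are also $O(n^{-2})$.

The function $S(t)\phi_n-e^{\mu_nt}\phi_n$ is $\hat k_n$ times a function independent of $n$. Differentiating (10) in the direction $\phi_n$ therefore shows that, for some constant $C_1$, the function $f=\nabla Q_T(v)-C_1k$ satisfies
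$$\hat f_n=-2\beta_2\phi_n(1)\int_0^T\varpi(t)u(1,t)e^{\mu_nt}dt+O(n^{-4}).$$
Again by (6) and (7),
$$u_t(1,t)=(e^{tA}\mathcal Av)(1)+\varepsilon\big(\langle k,v\rangle-\mathcal Bv\big)H(t),\qquad H(t)=\sum_n\phi_n^2(1)e^{\mu_nt}\asymp t^{-1/2}.$$
The first term is bounded, by the maximum principle. Integration by parts now gives
$$\mu_n\hat f_n=\phi_n(1)(C_2+C_3\iota_n)+O(n^{-2}),\qquad \iota_n=\int_0^T\varpi He^{\mu_nt}dt\asymp\frac1n,\qquad C_3\neq0 .$$

Suppose that $f\in\mathcal D$. By (6), the coefficients of $\mathcal Af$ have the same form, with another constant in place of $C_2$. That constant is zero, because the coefficients are square summable. Hence
$$(e^{tA}\mathcal Af)(1)=C_3\sum_n\phi_n^2(1)\iota_ne^{\mu_nt}+O(1),$$
which is unbounded as $t\downarrow0$. Since $\mathcal Af$ is bounded, this contradicts the maximum principle. Thus $f\notin\mathcal D$, and the claim follows from $k\in\mathcal D$.

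*Step 2. One event.* Let $\mathcal R=C^3[0,1]+\mathbb Rk$. By (7), the range of $S(T)^*$ lies in $\mathcal D\cap\mathcal R$. The operators $S(T)^*$ and $S(T)^*-I$ are injective, because $S(T)$ and $S(T)-I$ are injective and self-adjoint for (16).

Call $v_0\in\Omega$ *admissible* if $v_0\in\mathcal D\setminus\mathcal R$ and $\mathcal Bv_0\neq\langle k,v_0\rangle$. This removes two proper subspaces from $\mathcal D$, so admissible points are dense.

Write $\mathbf v_0=v_0$ and $\mathbf v_i=(v_i,z_i)$ for $i\ge1$, and regard $\check\tau(t_i)$ as a function of $\mathbf v_i$. Identify $L^2$ with $L^2\times\{0\}$. For admissible $v_0$,

$$\nabla\check\tau(t_i)\notin\mathcal R .\tag{20}$$

For $i\ge1$, this holds because $\partial_zY\ne0$. For $i=0$, we have $e^{\Lambda\check\tau}=a_0+a_1(1-E(v_0))/\|v_0\|^2$. Since $\mathcal K^*\mathcal K-I$ maps $C^2$ into $C^3$, the gradient is a negative multiple of $v_0$ modulo $C^3$, and (20) follows.

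Let $\Omega_j$ be the open set of $v_0$ for which $\check\tau(t_i)\ne\tau$ for $0\le i\le j$ and $U_i\ne U_{i-1}$ for $1\le i\le j$. Take an admissible $v_0\in\Omega_j$ and $i\le j$. The map $\mathbf v_i\mapsto\mathbf v_{i+1}$ is $C^1$ nearby. Step 1 applies to $v_i$, since for $i\ge1$ the number $\mathcal Bv_i-\langle k,v_i\rangle$ is a positive multiple of $U_{i-1}-U_i$.

Let $(f,\omega)$ annihilate the range of the derivative of this map. By (9) and (11),
$$M(T_i)^*f+\omega\nabla Q_{T_i}(v_i)\in\operatorname{span}\{v_i,\mathcal K^*\mathcal Kv_i\}\subset\mathcal D .$$
Step 1 gives $\omega=0$. Then $M(T_i)^*f$ is a multiple of $\nabla\check\tau(t_i)$, so it vanishes by (20). Hence $f=0$, and the derivative has dense range.

Likewise, the gradient of $\langle k,(S(T_i)-I)v_i\rangle$ is $(S(T_i)^*-I)k$ plus a multiple of $\nabla\check\tau(t_i)$. By (20), it is nonzero.

*Step 3. Induction.* A product of bounded operators with dense range has dense range. Thus, at admissible points of $\Omega_j$, the derivative of $v_0\mapsto\mathbf v_{j+1}$ has dense range. At the same points, $\check\tau(t_{j+1})$ and $\langle k,(S(T_j)-I)v_j\rangle$ have nonzero gradients in $v_0$. The latter function vanishes exactly when $U_{j+1}=U_j$. Hence $\Omega_{j+1}$ is dense in $\Omega_j$. By (20), $\Omega_0$ is dense in $\Omega$. The admissible points of $\Omega_{J-1}$ form the required set. $\square$

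**Theorem 2 (Locking under P-STC).** *Let Assumptions 1 and 2 hold, and let $\bar T\in(T^*,T^\dagger)$. There is $c_0$ such that, for every $c\ge c_0$ and $m(0)>0$, there is an open dense set $\mathcal O\subset L^2$ for which the following results hold.*

*R1: If $u[0]\in\mathcal O$, then*
$$|T_j-T^*|\le D\Big(1-\frac r{2c}\Big)^j$$
*for a constant $D$ depending on the solution.*

*R2: If $u[0]\in\mathcal O$, then $(-1)^je^{rt_j}u[t_j]$ converges in $L^2$ to a nonzero multiple of $\psi(T^*)$.*

*R3: If $u[0]\notin\mathcal O$ and $u[0]\ne0$, then $T_j\ge\bar T$ for all large $j$.*

*In particular, $\liminf_jT_j\ge T^*$ for every nonzero initial state.*

**Proof.** All auxiliary periods and cones below are independent of $c$, which is chosen last.

*Step 1. Late events.* By Lemma 3, there is $\underline T\in(\tau,T^*)$ with $\vartheta_0:=\zeta_1(\underline T)/\zeta_0(\underline T)<1$. Then $\zeta_1/\zeta_0\le\vartheta_0$ on $[\underline T,\infty]$. Give this interval the metric $|1/T-1/T'|$.

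By Theorem 1, $T_j\ge\underline T$ for $j\ge C_0c$. For these indices $T_j=\check\tau(t_j)$, and (11), (12) give
$$C^{-1}e^{-\Lambda T_j}\le\|v_j\|^2\le Cc\,e^{-\Lambda T_j}.$$
For each fixed $p$, the quantities $c^pe^{pT_j}\|v_j\|$ and, by (9), $c^pz_{j+1}$ therefore tend to zero uniformly as $c\to\infty$.

Call $j$ *late* if $j\ge C_0c+1$. Late states $(v_j,z_j)$ lie in the ball of radius $c^{-2}$ about the origin. On that ball, $Y=O(1)$ and $\nabla Y=O(c)$. The bounds on $Q_T$ and $\|v_j\|$ also give

$$|\partial_zG|+\|\nabla_vG\|+\frac{|\partial_TG|}{\|v_j\|}=O(c^{-2})\tag{21}$$

whenever $|T-T_j|\le T_j/4$, $\|v\|\le Ce^{CT_j}\|v_j\|$ and $|z|\le1$. For the term $ce^{-cT}z$ of $\partial_TG$, this uses that $e^{-3cT_j/4+\Lambda T_j/2}$ is exponentially small in $c$.

Now put $s_j=-(2/\Lambda)\ln|v_j|$ and $R_j=|v_{j+1}|/|v_j|\le\zeta_0(T_j)$. For late $j$,

$$T_j=s_j+O(1/c),\qquad s_{j+1}=s_j-\frac2\Lambda\ln R_j\ge\Big(1-\frac Cc\Big)s_j .\tag{22}$$

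We will use the following consequence twice.

$(\ast)$ *Fix $T$ and $R<1$. If $R_j\le R$ at every late $j$ with $T_j\le T$, then $T_j\ge T-C/c$ for all large $j$.*

Indeed, $s_j$ gains a fixed amount at each step while it is below $T-C/c$. From above that level, one step can take it at most $O(1/c)$ below.

*Step 2. Convergence inside a cone.* Choose $T'\in(\bar T,T^\dagger)$. Then choose $\delta_0\in(0,1-\vartheta_0)$ with $\zeta_1+\delta_0\zeta_0<1$ on $[\underline T,T']$. Let $\mathcal C(T)$ be the cone of Lemma 4 for $N(T)$ and the level $\vartheta=\zeta_1/\zeta_0+\delta_0$. Define $\mathcal O$ as the set of $u[0]\neq0$ such that $v_j\in\mathcal C(T_j)$ for some late $j$.

At such an index, $\delta_0\zeta_0(T_j)\le R_j\le\zeta_0(T_j)$. By (22), $|T_{j+1}-T_j|\le CT_j/c$, and so $|1/T_{j+1}-1/T_j|\le C/c$. Lemma 4 shows that the solution stays in the cone at all subsequent events. For these events write
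$$v_j=\alpha_j\big(\psi(T_j)+\xi_j\big),\qquad (\xi_j,\psi(T_j))=0 .$$
The cone condition gives $|\xi_j|\le1/\delta_0$. Put
$$X_j=|T_j-T^*|,\qquad Z_j=|\xi_j|+c\,|z_{j+1}-z_j| .$$
We have $v_{j+1}=\alpha_j\zeta_0(T_j)\big(-\psi(T_j)+N(T_j)\xi_j\big)$ and $|N(T_j)\xi_j|\le\vartheta_0|\xi_j|$. Since $\zeta_0(T^*)=1$, it follows that

$$\ln\frac{\|v_{j+1}\|}{\|v_j\|}=\ln\zeta_0(T_j)+O(|\xi_j|),\qquad \|v_{j+1}+v_j\|\le Ce^{CT_j}\|v_j\|(X_j+|\xi_j|)\le\frac{X_j+Z_j}{c^2}.\tag{23}$$

The function $Y$ is even in $v$, so it changes by $O(Z_j+X_j/c)$ between the two events. By (11),
$$T_{j+1}-T_j=-\frac2\Lambda\ln\zeta_0(T_j)+O\Big(\frac{Z_j}c+\frac{X_j}{c^2}\Big).$$
Because $r\le(\ln\zeta_0)'\le C$, we obtain

$$X_{j+1}\le\Big(1-\frac rc\Big)X_j+\frac CcZ_j,\qquad |T_{j+1}-T_j|\le\frac Cc(X_j+Z_j).\tag{24}$$

The number $|\xi_j|$ is the tangent of the angle between the lines of $v_j$ and $\psi(T_j)$. These angles stay away from $\pi/2$, and $\psi$ is Lipschitz. Hence
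$$|\xi_{j+1}|\le\vartheta_0|\xi_j|+C|T_{j+1}-T_j| .$$
Also $z_{j+2}-z_{j+1}=G(T_{j+1},v_{j+1},z_{j+1})-G(T_j,-v_j,z_j)$. By (21), (23) and (24), this is $O(c^{-2})(X_j+Z_j)$. Therefore
$$Z_{j+1}\le\vartheta_0Z_j+\frac Cc(X_j+Z_j).$$
Combining this with (24) gives, for large $c$,
$$X_{j+1}+\frac{Z_{j+1}}{\sqrt c}\le\Big(1-\frac r{2c}\Big)\Big(X_j+\frac{Z_j}{\sqrt c}\Big).$$
This proves R1.

By (23), the sequence $(-1)^jv_j$ is Cauchy. Its limit is nonzero because $T_j$ is bounded, and it is parallel to $\psi(T^*)$ because $\xi_j\to0$. This proves R2. Since $\xi_j\to0$, the inequality defining the cone eventually becomes strict. As $v_j$ and $T_j$ depend continuously on $u[0]$, the set $\mathcal O$ is open.

*Step 3. The remaining solutions.* Let $u[0]\notin\mathcal O$ be nonzero. Then $R_j<(\zeta_1+\delta_0\zeta_0)(T_j)$ for all late $j$. Applying $(\ast)$ with $T=T'$ proves R3.

We next show that, given $\delta>0$, for large $c$ these solutions satisfy

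$$T_j\ge\bar T\quad\text{and}\quad|1/T_{j+1}-1/T_j|\le\delta\tag{25}$$

for all large $j$. Choose $T''>\max\{1/\delta,\bar T\}$ such that $\zeta_1>1$ on $[T'',\infty)$. By Lemma 2(a), there is a continuous function $\tilde\vartheta$ on $[\underline T,T''+3]$ with
$$\zeta_2<\tilde\vartheta<\zeta_1,\qquad \tilde\vartheta<1\ \text{ on }[\underline T,T''+1],\qquad \tilde\vartheta>1\ \text{ on }[T''+2,T''+3].$$

Suppose first that $R_j<\tilde\vartheta(T_j)$ at every late $j$ with $T_j\le T''+1$. Then $(\ast)$ gives $T_j\ge T''$ eventually, and (25) follows.

Otherwise, $R_j\ge\tilde\vartheta(T_j)$ at some late $j$ with $T_j\le T''+1$. While this inequality holds and $T_j\le T''+5/2$, the increments of $s_j$ and $T_j$ are $O(1/c)$ by (22). Lemma 4, applied to $M$ and $\tilde\vartheta$, then carries the inequality to the next index. Since $s_j$ decreases whenever $T_j\ge T''+2$, the dwell-times never exceed $T''+2+C/c$. The increments thus remain $O(1/c)$ forever, and (25) follows again.

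*Step 4. Density.* Apply Lemma 4 to $N(T)\oplus0$ on $L^2\times\mathbb R$, with a constant level $\vartheta_1\in(\vartheta_0,1)$, and call the cones $\mathcal C_1(T)$. As $\vartheta_1\uparrow1$, they shrink uniformly to the line of $\psi(T)$. By Lemma 2(c), we can fix $\vartheta_1$ so that

$$\vartheta_1\zeta_0(\bar T)>1,\qquad |\langle k,v\rangle|\ge C^{-1}|(v,z)|\quad\text{for }(v,z)\in\mathcal C_1(T).\tag{26}$$

Use the resulting $\delta$ in (25). For late $J$, let $\mathcal E_J$ be the set of $v_0\in\Omega$ for which (25) holds for all $j\ge J$. These sets are closed in $\Omega$, and they cover the initial data outside $\mathcal O$. By Baire's theorem, it suffices to show that each has empty interior.

Suppose that $\mathcal E_J$ has an interior point. By Lemma 5, it contains a short segment along which the derivative $\dot{\mathbf v}_J=(\dot v_J,\dot z_J)$ is continuous, nonzero, and in $\mathcal C_1(T_J)$. Here dots denote derivatives with respect to the parameter of the segment.

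For $j\ge J$, formula (11) gives $|\dot T_j|\le C|\dot{\mathbf v}_j|/(c\|v_j\|)$. Differentiating (9), and using (21) and $|M'|\le C\zeta_0$, we get
$$\frac{\dot{\mathbf v}_{j+1}}{\zeta_0(T_j)}=\big(N(T_j)\oplus0\big)\dot{\mathbf v}_j+O\Big(\frac{|\dot{\mathbf v}_j|}c\Big).$$
By Lemma 4 and (25), $\dot{\mathbf v}_j\in\mathcal C_1(T_j)$ for all $j\ge J$. Moreover,
$$|\dot{\mathbf v}_{j+1}|\ge(\vartheta_1-C/c)\,\zeta_0(\bar T)\,|\dot{\mathbf v}_j| ,$$
and the factor exceeds $1$ for large $c$.

By (26), the continuous function $\langle k,\dot v_j\rangle$ has no zero on the segment, and its modulus tends to infinity uniformly. The difference between the values of $\langle k,v_j\rangle$ at the two endpoints is therefore unbounded. This contradicts $\|v_j\|\le C$. $\square$

**Remark 1.** The rule (4) uses no eigenvalue of the plant and has no access to equation (18). Yet the limit in R1 is the largest period that achieves the barrier rate. For a given $\eta$, it is independent of $c,\gamma,\sigma,B,\kappa$ and $m(0)$. By R2, the state then decays at exactly the barrier rate along the events.

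**Remark 2.** The thresholds $c_0$ in Theorems 1 and 2 come from compactness arguments, and we do not estimate them. We also make no claim that $T^*$ is optimal among aperiodic schedules.

### 3.5 Arbitrary gains, the P-CETC and the P-PETC

**Theorem 3 (Possible limits under all three triggers).** *Let Assumptions 1 and 2 hold, and fix any $c>0$. For a nonzero solution of the P-CETC, P-PETC or P-STC with infinitely many events, the following results hold.*

*R1: $\limsup_jT_j\ge T^*$.*

*R2: If $T_j$ converges to a limit smaller than $T^\dagger$, then the limit is $T^*$.*

*The value $T^*$ is attained in the following sense.*

*R3: For $c=\gamma\rho$, there are initial data for which the P-CETC gives $T_j=T^*$ for all $j$.*

**Proof.** For R1 and R2, we may assume that the $T_j$ are bounded. We claim that then $|v_j|\asymp1$. For the P-STC, this follows from $\Lambda T_j\ge Y-2\ln\|v_j\|$ and
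$$e^Y\ge a_0\|v_j\|^2+a_1\min\{1,c/(\gamma\rho)\}\,(1-E(v_j))\ge C^{-1}.$$
For the other two triggers, $m+W\le Cd^2$ just before each event. Since $E+m+W=e^{-\eta t}V_0$, this gives $1\le C(\|v_j\|^2+\|v_{j+1}\|^2)\le C\|v_j\|^2$.

If $\limsup T_j<T^*$, the dwell-times eventually lie in a compact subset of $(0,T^*)$. There $|M(T)|=\operatorname{spr}M(T)$ is bounded away from $1$. Hence $v_j\to0$, a contradiction. This proves R1.

Suppose that $T_j\to T\in(T^*,T^\dagger)$. Then $M=M(T)$ has neither $1$ nor $-1$ in its spectrum. The form $\mathcal Q(v)=|Mv|^2-|v|^2$ satisfies
$$\mathcal Q(Mv)-\mathcal Q(v)=|(M^2-I)v|^2\ge C^{-1}|v|^2 .$$
Since $v_{j+1}-Mv_j\to0$, the sequence $\mathcal Q(v_j)$ tends to infinity. This is impossible, and R2 follows.

For R3, let $c=\gamma\rho$. The P-CETC then fires when $\Pi(t)=e^{\eta t}(E(u[t])+d^2/\gamma)$ exceeds $V_0$. Take $u[0]=\pm\psi(T^*)$ with $U_0>0$, and hold the input $U_0$. With $y=e^{-rT^*}$, the eigenvector equation gives
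$$\dot d(t)=(1+y)U_0\sum_n\frac{g_ne^{\mu_nt}}{y+e^{\mu_nT^*}}>0 .$$
Expand $e^{rt}\mathcal Ku[t]$ in the orthonormal eigenfunctions associated with $\nu_n(\wp)$. By (2), each coefficient is a constant multiple of a solution of
$$\dot\xi=-(\varepsilon\nu_n(\wp)-r)\xi+e^{rt}d,\qquad \xi(T^*)=-\xi(0).$$
The forcing increases from zero. Hence $\xi(0)<0$, and $\dot\xi$ starts and stays positive. So $|\xi|\le\xi(T^*)$ on $[0,T^*]$, and $\xi>\xi(T^*)$ afterwards. It follows that $\Pi(t)-\Pi(T^*)$ has the sign of $t-T^*$.

Choose $m(0)=e^{\eta T^*}d^2(T^*)/\gamma$, so that $V_0=\Pi(T^*)$. Then $T_0=T^*$ and $v_1=-v_0$. Since $\Pi$ is even in the state, the pattern repeats. $\square$

## 4 Numerical Example

We evaluate (18) for the example of [1]; no new simulation is reported. The data are $\varepsilon=0.1$, $\lambda=0.25$, $q=2$, $\theta_1=1$ and $\eta=0.0383$. The eigenvalue equation $\sqrt\nu\tan\sqrt\nu=2$ and formula (14) give
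$$\mu_1=0.134034,\qquad \mu_2=-1.07758,\qquad g_1/\mu_1=1.51502,\qquad F(0)=-0.46824 .$$
Lemma 1 applies, and $\Sigma=F(0)-1+g_1/\mu_1=0.04678$. For $T\ge10$ we have $e^{\mu_2T}<3\cdot10^{-5}$. To the precision needed, (18) therefore reduces to
$$1.51502\,\frac{e^{\mu_1T}-1}{e^{\mu_1T}+e^{-rT}}+0.04678\,e^{rT}=1 .$$
The left side is 0.9970 at $T=10.3$ and 1.0038 at $T=10.4$. Solving this equation, and $\Delta_T(e^{-rT})=0$ in the same way, gives
$$T^*\approx10.344\text{ s},\qquad T^\dagger\approx125\text{ s}.$$

The following average dwell-times over 500 s, in seconds, are taken from [1, Table 1].

| | $c=0.1$ | $c=1$ | $c=10$ | $c=100$ |
|---|---|---|---|---|
| P-CETC | 11.9984 | 10.3245 | 10.3261 | 10.3422 |
| P-PETC | 12.391 | 10.3325 | 10.3258 | 10.3387 |
| P-STC | 0.4269 | 0.3682 | 0.1366 | 0.05 |

The six event-triggered entries with $c\ge1$ are within 0.2% of $T^*$. By Theorem 3, this is the only possible limit below 125 s.

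The last row might suggest that a large $c$ makes the P-STC inefficient. Theorem 2 shows that, for sufficiently large $c$, this effect is transient.

A heuristic estimate indicates the time scale. While the dwell-times are short, $\|u[t]\|^2$ decays at about the continuous-time rate $2\varepsilon\nu_1(\wp)=0.119$. By (4), the dwell-time then grows in time with slope about $(0.119-\eta)/\Lambda$. For $c=100$, it reaches only about 0.4 s after 500 s, and needs on the order of $10^4$ s to approach $T^*$.

## 5 Conclusions

With a large barrier gain, the self-trigger of [1] acts as an adaptation law for the sampling period. For every plant in the class, its dwell-times eventually exceed any prescribed value below the critical period, provided the gain is large enough. Under Assumption 2, they converge to exactly that period from an open dense set of initial states. The same period matches the saturation level reported for the event-triggered designs.

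Three questions remain open: an explicit threshold for the gain, convergence for plants outside Assumption 2 (including those with several unstable modes), and convergence of the P-CETC and P-PETC dwell-times.

## References

[1] B. Rathnayake, M. Diagne, J. Cortés, M. Krstic. Performance-barrier event-triggered control of a class of reaction-diffusion PDEs. arXiv:2407.08178.

[2] P. Ong, J. Cortés. Performance-barrier-based event-triggered control with applications to network systems. arXiv:2108.12702.

[3] B. Rathnayake, M. Diagne. Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs. *IEEE Trans. Automat. Control*, 2024.

[4] P. Zhang, B. Rathnayake, M. Diagne, M. Krstic. Performance-barrier event-triggered PDE control of traffic flow. arXiv:2501.00722.

[5] E. Somathilake, M. Diagne. Observer-based performance-barrier event-triggered control of 2×2 linear hyperbolic PDEs. arXiv:2604.02508.

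[6] I. Karafyllis, M. Krstic. Sampled-data boundary feedback control of 1-D parabolic PDEs. arXiv:1701.01955.

[7] M. Wakaiki, H. Sano. Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations. arXiv:1911.12916.

[8] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069.

[9] M. Mazo Jr., A. Anta, P. Tabuada. An ISS self-triggered implementation of linear controllers. arXiv:0906.3588.

[10] R. Postoyan, R. G. Sanfelice, W. P. M. H. Heemels. Explaining the "mystery" of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems. *IEEE Trans. Automat. Control* 68, 2023.

[11] A. Rajan, P. Tallapragada. Asymptotic behavior of inter-event times in planar systems under event-triggered control. arXiv:2201.02090.

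[12] G. de A. Gleizer, M. Mazo Jr. Chaos and order in event-triggered control. arXiv:2201.04462.

[13] A. Rajan, P. Tallapragada. Analysis of inter-event times in linear systems under region-based self-triggered control. arXiv:2212.14273.

[14] A. Ilchmann, Z. Ke, H. Logemann. Indirect sampled-data control with sampling period adaptation. *Int. J. Control* 84, 424–431, 2011.

[15] L. Moreau, E. Sontag. Balancing at the border of instability. *Phys. Rev. E* 68, 2003.

[16] C. A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electron. Lett.* 6, 1970.

[17] J. C. Willems. Dissipative dynamical systems, Part II. *Arch. Ration. Mech. Anal.* 45, 1972.

[18] K. Shi, I. R. Petersen, I. G. Vladimirov. Discrete-time negative imaginary systems from ZOH sampling. arXiv:2312.05419.

[19] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

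[20] M. Krstic, A. Smyshlyaev. *Boundary Control of PDEs: A Course on Backstepping Designs*. SIAM, 2008.
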